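\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Assu}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\hi}{\overline{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Haar}{Haar}
\allowdisplaybreaks

\begin{document}

\title{Where Do Multi-Scale CUSUM Tests Look?\\
Localization and Sharp Growth Conditions\\ for Spherical Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
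\maketitle

\begin{abstract}
The multi-scale CUSUM test of Caponera, Marinucci and Vidotto adds up all the harmonic coefficients of a spherical field over a window of multipoles. This paper asks which part of the sphere the sum measures. We prove that, as the window widens, its weight concentrates on a single arc, the Greenwich meridian between the North Pole and the equator, and we compute the resulting power against regional changes. The same geometry determines how many scales can be used. For $w$ consecutive multipoles reaching order $L$, the Brownian bridge limit holds for all weakly dependent isotropic fields if and only if $L^{1/2}w^{3/2}=o(N)$, where $N$ is the sample size. We also obtain the order of the worst Type I error beyond this threshold and, for Gaussian fields, the growth of the statistic when it is maximized over coordinate systems.
\end{abstract}

\tableofcontents

\section{Introduction}

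Structural breaks in sequences of spherical maps are of direct interest in the Climate Sciences, and several procedures are available to detect them; see \cite{CMV,ShiLi,SuChenWang}. The proposal of Caponera, Marinucci and Vidotto \cite{CMV} works in the harmonic domain. A field observed at times $t=1,\dots,N$ is expanded as
\[
T(x,t)=\sum_{\ell=0}^\infty\sum_{m=-\ell}^{\ell}\beta_{\ell m}(t)Y_{\ell m}(x),\qquad
x=(\sin\theta\cos\phi,\ \sin\theta\sin\phi,\ \cos\theta),
\]
and a CUSUM test is applied to the sum of the coefficients with $\lo\le\ell\le\hi$. For a fixed window and isotropic, possibly non-Gaussian noise, they obtain a Brownian bridge limit under the null, together with local power and consistency.

Our purpose is to understand what this sum measures. The real harmonics in \cite{CMV} are $Y_{\ell0}=E_{\ell0}$ and, for $m\ge1$, $Y_{\ell m}=\sqrt2\operatorname{Re}E_{\ell m}$ and $Y_{\ell,-m}=\sqrt2\operatorname{Im}E_{\ell m}$, where
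\[
E_{\ell m}=\sqrt{\frac{2\ell+1}{4\pi}\frac{(\ell-m)!}{(\ell+m)!}}\,P_{\ell m}(\cos\theta)e^{im\phi},\qquad
P_{\ell m}(u)=(1-u^2)^{m/2}P_\ell^{(m)}(u),
\]
and $P_\ell$ is the Legendre polynomial. The series being tested is therefore
\[
\sum_{\ell=\lo}^{\hi}\sum_{m=-\ell}^{\ell}\beta_{\ell m}(t)=\int_{\Sp}T(x,t)\Psi(x)\,dx,\qquad
\Psi:=\sum_{\ell=\lo}^{\hi}\psi_\ell,\quad \psi_\ell:=\sum_{m=-\ell}^{\ell}Y_{\ell m}.
\]
Since $\sum_mY_{\ell m}^2$ is constant, one might expect $\Psi$ to spread over the globe. By analogy with the Dirichlet kernel on the circle, one might instead expect it to concentrate at a point. In fact it concentrates on a quarter of a great circle,
\[
\cM:=\{\phi=0,\ 0\le\theta\le\pi/2\},
\]
with limiting weight $\cos\theta\,d\theta$ (Theorem \ref{thm:loc}). The test is thus asymptotically blind to local alternatives supported away from the northern Greenwich meridian (Theorem \ref{thm:H1}).

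The shape of $\Psi$ also matters under the null. Sliding the meridian slightly along itself hardly changes $\Psi$, so an isotropic superposition of narrow wave packets can give the tested series a large kurtosis. We determine the exact order of the largest possible kurtosis (Theorem \ref{thm:four}), and deduce a necessary and sufficient condition on the growth of the window (Theorem \ref{thm:H0}). The same estimates show how much the statistic can be inflated by choosing the coordinates after seeing the data (Theorem \ref{thm:frames}).

Let us compare with earlier work on growing dimension. The statistic is a projection CUSUM in the sense of Aston and Kirch \cite{AK}, whose Theorem 2.1 gives two sufficient conditions for serially independent data. The first is a linear representation in independent variables with bounded moments, which isotropy does not provide; recall from \cite{BM} that the coefficients of an isotropic field can be independent only under Gaussianity. The second allows any dependence among the $D$ coefficients; with four moments and a flat spectrum it reads $D^2=o(N)$. Our condition is $D\sqrt{w/L}=o(N)$; it allows serial dependence and cannot be improved. High-frequency conditions for normal approximation are also known for specific Poisson models: an intensity much larger than $\log L$ suffices for the monochromatic waves of \cite{BDMT}, and one much larger than $L^2$ for the needlet coefficients of \cite{DMP}. Here no spatial model is assumed beyond isotropy and a moment bound.

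Our main analytic input is Sogge's $L^6$ estimate \cite{Sogge}. The extremal fields adapt the classical Knapp example, built from the highest weight harmonics that also appear in \cite{Sogge}. Time dependence is handled by the standard methods of Gordin \cite{Gordin} and Wu \cite{Wu}. We are not aware of an earlier study of $\Psi$ itself.

\section{Model}

The window $\{\lo,\dots,\hi\}$ and the law of the field may depend on $N$. We write
\[
L:=\hi+1,\qquad w:=\hi-\lo+1,\qquad D:=\sum_{\ell=\lo}^{\hi}(2\ell+1)\in[Lw,2Lw],\qquad \Theta:=L^{1/2}w^{3/2}.
\]
Sums over $\ell,m$ run over the window. The positive constants $c,C$ may change from line to line, but never depend on $N$ or on the window.

Let $\cH_\ell$ be the space of harmonics of degree $\ell$, complexified when needed, and let $\cH$ be the sum of these spaces over the window. We denote by $v_\ell$ the component of $v$ in $\cH_\ell$, and by $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ the inner product and norm of $L^2(\Sp)$; the former is linear in its first argument. Rotations act by $gv(x)=v(g^{-1}x)$, and $dg$ is the Haar probability on $SO(3)$. According to the context, $\|\cdot\|_p$ is the $L^p$ norm on $\Sp$, on $SO(3)$ or on the probability space.

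By Schur's orthogonality relations \cite{MP},
\begin{equation}\label{eq:schur}
\int|\ip{gf}{v}|^2dg=\sum_\ell\frac{\|f_\ell\|^2\|v_\ell\|^2}{2\ell+1},\qquad f,v\in\cH.
\end{equation}
In particular, the function $F_v(g):=\ip{g\Psi}{v}$ satisfies $\|F_v\|_2=\|v\|$.

\subsection{The null hypothesis}

\begin{Assu}[Null hypothesis $H_0$]
We have $T(x,t)=\mu(x)+Z(x,t)$, where $\mu\in L^2(\Sp)$ is deterministic and $Z$ is centered, strictly stationary and strictly isotropic.
\end{Assu}

Let $Z_t=\sum_{\ell,m}a_{\ell m}(t)Y_{\ell m}$ and $T_t$ be the projections of $Z(\cdot,t)$ and $T(\cdot,t)$ on $\cH$. The long-run variance of \cite{CMV} is $\sigma^2:=\sum_{\tau\in\mathbb Z}\E\ip{Z_0}{Z_\tau}$, which we take to be positive and finite.

\subsection{Moment and dependence conditions}

The cumulant condition in \cite{CMV} concerns a fixed window. We replace it by a uniform condition on the dependence coefficients of \cite{Wu}, involving only the $L^2(\Sp)$ norm of the field.

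\begin{Assu}\label{ass:dep}
We have $Z_t=G(\eta_t,\eta_{t-1},\dots)$ and $\E\|Z_t\|^4<\infty$. Here the $\eta_t$ are i.i.d.\ in a space on which $SO(3)$ acts preserving their law, and $G(g\eta_t,g\eta_{t-1},\dots)=gZ_t$. Moreover, for some $B$ independent of $N$,
\[
\sum_{j\ge0}(j+1)\omega_j\le B,\qquad \omega_j:=\sigma^{-1}\big(\E\|Z_j-Z_j^*\|^4\big)^{1/4},
\]
where the star means that $\eta_0$ is replaced by an independent copy.
\end{Assu}

\begin{Rem}
Every i.i.d.\ sequence of centered isotropic fields with $\E\|Z_t\|^4\le C(\E\|Z_t\|^2)^2$ is covered. So are its causal linear filters, with coefficients $\varphi_{\ell j}$ at multipole $\ell$, provided that $\sum_j(j+1)\sup_\ell|\varphi_{\ell j}|<\infty$ and $\inf_\ell|\sum_j\varphi_{\ell j}|>0$.
\end{Rem}

\subsection{The test statistic}

\begin{Def}[Sample variance]
Let $q_N\to\infty$ with $q_N=o(\sqrt N)$, and let $\bar T=N^{-1}\sum_{t=1}^NT_t$. We set
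\[
\widehat\sigma^2:=\sum_{|\tau|\le q_N}\Big(1-\frac{|\tau|}{q_N+1}\Big)\frac1{N-|\tau|}\sum_{t=1}^{N-|\tau|}\ip{T_t-\bar T}{T_{t+|\tau|}-\bar T}.
\]
\end{Def}

\begin{Def}[The statistic in rotated coordinates]
For $g\in SO(3)$ and $s\in[0,1]$,
\[
A_N^g(s):=\frac1{\widehat\sigma\sqrt N}\sum_{t=1}^{[Ns]}\ip{T_t-\bar T}{g\Psi},
\]
with $A_N^g:=0$ if $\widehat\sigma^2\le0$. We write $A_N$ when $g$ is the identity.
\end{Def}

Both $\widehat\sigma^2$ and $A_N$ are exactly those of \cite{CMV}. The test rejects when $\sup_s|A_N(s)|$ exceeds a quantile of $\sup_s|W(s)|$, where $W$ is a Brownian bridge.

\subsection{The alternative hypothesis}

\begin{Assu}[Alternative hypothesis $H_1$]
With $\mu$ and $Z$ as under $H_0$,
\[
T(x,t)=\mu(x)+\frac{\sigma}{\sqrt{ND}}\,h\Big(\frac tN\Big)\delta_N(x)+Z(x,t),
\]
where $h$ is bounded and piecewise continuous, and $\|\delta_N\|^2=O(D)$.
\end{Assu}

Since $\sigma^2/D$ is the average long-run variance of one coefficient, a bounded $\|\delta_N\|$ corresponds to the usual parametric scale. We set $H(s):=\int_0^sh-s\int_0^1h$.

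\section{Main Results}

Assumption \ref{ass:dep} is in force whenever $H_0$ or $H_1$ is. Our first result is deterministic.

\begin{Def}
The \emph{weight} of the test is the probability measure $\nu_\Psi(dx):=D^{-1}\Psi(x)^2dx$. The \emph{meridian measure} $\nu$ is the probability measure $\cos\theta\,d\theta$ on $\cM$. To the pair $(\ell,m)$ we associate the point
\[
p_{\ell m}:=\big(u,0,\sqrt{1-u^2}\big)\in\cM,\qquad u=\frac{|m|}{\ell+1/2}.
\]
\end{Def}

\begin{theorem}\label{thm:loc}
For every real $\chi\in C^\infty(\Sp)$ and every window,
\begin{equation}\label{eq:loc}
\Big\|\chi\Psi-\sum_{\ell,m}\chi(p_{\ell m})Y_{\ell m}\Big\|\le C_\chi\sqrt L .
\end{equation}
Consequently $|\int\chi\,d\nu_\Psi-\int\chi\,d\nu|\le C_\chi w^{-1/2}$, and $\nu_\Psi(U)\le C_U/w$ for every closed set $U$ disjoint from $\cM$.
\end{theorem}

\begin{Rem}
The order $1/w$ cannot be improved in general. Choose $U$ disjoint from $\cM$ with $U\cup(-U)=\Sp$. By parity $\int_U\psi_\ell^2\ge\ell+1/2$, and $\psi_\ell$ is the difference of the functions $\Psi$ of two consecutive windows. Note also that inserting the Condon--Shortley factor $(-1)^m$ in $Y_{\ell m}$ moves $\cM$ to longitude $180^\circ$.
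\end{Rem}

We turn to the null hypothesis. For any isotropic field, $\sum a_{\ell m}$ has second moment $\E\sum a_{\ell m}^2$. The next result gives the sharp analogue for the fourth moment.

\begin{theorem}\label{thm:four}
For every window, the coefficients of every strictly isotropic field satisfy
\[
\E\Big(\sum_{\ell,m}a_{\ell m}\Big)^4\le C\,L^{1/2}w^{3/2}\;\E\Big(\sum_{\ell,m}a_{\ell m}^2\Big)^2 .
\]
Conversely, for every window there is such a field with $\sum a_{\ell m}^2=1$ and $\E(\sum a_{\ell m})^4\ge cL^{1/2}w^{3/2}$. The constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:H0}
Assume $H_0$, and let $L^{1/2}w^{3/2}/N\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[(I)] If $\kappa=0$, then $A_N\Longrightarrow W$ in the Skorohod space on $[0,1]$.
\item[(II)] If $\kappa>0$, then for every $z\ge1$
\[
\limsup_{N}\Prob\Big(\sup_s|A_N(s)|>z\Big)\le2e^{-cz^2}+C_B\min\{z^{-2},\kappa z^{-4}\}.
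\]
Moreover, for every $z\ge1$ there is a sequence of noise fields, i.i.d.\ over time, with $\E a_{\ell m}^2=1/D$ on the window and $B=6$, such that
\[
\liminf_{N}\Prob\Big(\sup_s|A_N(s)|>z\Big)\ge c\min\{z^{-2},\kappa z^{-4}\}.
\]
Here $c$ is absolute and $C_B$ depends only on $B$.
\end{itemize}
\end{theorem}

Recall that $\Prob(\sup|W|\ge z)\le2e^{-2z^2}$. Taking $z$ large and passing to subsequences, we conclude that \emph{$A_N\Longrightarrow W$ for all fields satisfying $H_0$ and Assumption \ref{ass:dep} if and only if $L^{1/2}w^{3/2}=o(N)$}. The fields in (II) have the covariances of white noise on the window, so no second-order diagnostic can exclude them.

\begin{theorem}\label{thm:H1}
Assume $H_1$, $w\to\infty$ and $\Theta=o(N)$. Let $U\subset\Sp$ be closed.
\begin{itemize}
\item[(I)] If $\nu(\partial U)=0$, then for all $\rho,z>0$
\[
\sup_{\substack{\operatorname{supp}\delta_N\subset U\\ \|\delta_N\|\le\rho}}\Prob\Big(\sup_s|A_N(s)|>z\Big)\longrightarrow
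\Prob\Big(\sup_s\big|W(s)+\rho\sqrt{\nu(U)}\,H(s)\big|>z\Big).
\]
\item[(II)] If $U\cap\cM=\emptyset$, $\operatorname{supp}\delta_N\subset U$ and $\|\delta_N\|=o(\sqrt w)$, then $A_N\Longrightarrow W$.
\end{itemize}
\end{theorem}

Thus $\nu(U)$ is the efficiency of the test for changes confined to $U$, relative to the most favourable change anywhere. It is about $0.40$ for the cap inside the Arctic Circle, which covers $4\%$ of the globe. It is zero for the whole Southern Hemisphere.

Since Greenwich plays no role in the model, it is natural to scan over all coordinate systems.

\begin{theorem}\label{thm:frames}
Assume $H_0$ with Gaussian noise, $\lo\to\infty$ and $\log\lo/\log L\to1$. Then
\[
\frac1{\sqrt{\log L}}\sup_{g\in SO(3)}\sup_{s\in[0,1]}|A_N^g(s)|\longrightarrow1\qquad\text{in probability}.
\]
\end{theorem}

\begin{Rem}
With probability tending to one, some coordinate system therefore rejects at any fixed level. The critical value $(1+\eps)\sqrt{\log L}$ gives a coordinate-free test whose size tends to zero. Up to the factor $1/2$, the largest standard deviation of $W$, the growth is that of a band-limited Gaussian field on $\Sp$; compare \cite{MV}. Rotations along the meridian contribute nothing at first order.
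\end{Rem}

The five theorems are proved in Appendices \ref{app:loc}--\ref{app:frames}, respectively.

\subsection{Three types of windows}

\paragraph{A bounded number of multipoles.} The condition in Theorem \ref{thm:H0} becomes $L=o(N^2)$. The number of coefficients may then be much larger than the sample size.

\paragraph{Narrow bands.} If $w\asymp L^a$ with $0<a<1$, the condition is $L=o(N^{2/(1+3a)})$. The weight localizes on $\cM$, and $D/N$ may still diverge.

\paragraph{All multipoles below $L$.} If $\lo=0$, the condition is $L=o(\sqrt N)$. Here $\Theta=D$, so the upper bound in Theorem \ref{thm:four} already follows from the Cauchy--Schwarz inequality. The content in this case is that the condition is necessary.

\section{The Windows of the NCEP Application}

The temperature analysis in \cite{CMV} uses $\hi=12$, and one may wonder whether localization is visible so early. The mean height of the weight can be computed exactly from \eqref{eq:rec3} below:
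\[
\int x_3\,d\nu_\Psi=\frac2D\sum_{\ell=\lo+1}^{\hi}\ \sum_{|m|<\ell}\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}} .
\]
This is about $0.71$ for the window $\{0,\dots,12\}$ and $0.62$ for $\{8,\dots,12\}$, the widest and the narrowest considered there. The limiting value is $\pi/4\simeq0.79$, while a uniform weight would give $0$. Both numbers are also lower bounds for the weight of the Northern Hemisphere. This does not contradict the rejections in \cite{CMV}, but it shows that they concern a linear summary of temperature that is strongly tilted to the north.

\appendix

\section{On the Sample Variance}

In the appendices we normalize $\sigma=1$, and constants in estimates that use Assumption \ref{ass:dep} may depend on $B$. Let $\cF_t$ be generated by $\{\eta_i:i\le t\}$, and let $\mathcal P_t=\E[\cdot|\cF_t]-\E[\cdot|\cF_{t-1}]$.

Consider a square-integrable sequence $Q_t=Q(\eta_t,\eta_{t-1},\dots)$ with values in a Hilbert space. As in \cite{Wu}, we have $\mathcal P_0Q_j=\E[Q_j-Q_j^*|\cF_0]$ and $Q_t-\E Q_t=\sum_{j\ge0}\mathcal P_{t-j}Q_t$. For fixed $j$ the terms $\mathcal P_{t-j}Q_t$ are orthogonal in $t$. Hence, for deterministic $|b_t|\le1$,
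\begin{equation}\label{eq:wu}
\|\mathcal P_0Q_j\|_p\le\|Q_j-Q_j^*\|_p,\qquad
\Big\|\sum_{t=1}^Nb_t(Q_t-\E Q_t)\Big\|_2\le\sqrt N\sum_{j\ge0}\|Q_j-Q_j^*\|_2 .
\end{equation}
In particular $\|Z_0\|_4\le B$ and $|\E\ip{Z_0}{Z_\tau}|\le\sum_j\omega_j\omega_{j+|\tau|}$, so that
\begin{equation}\label{eq:cov}
\sum_{\tau}(1+|\tau|)\,|\E\ip{Z_0}{Z_\tau}|\le2B^2 .
\end{equation}

\begin{Lem}\label{lem:sigma}
Under $H_0$ or $H_1$, and for any sequence of windows, $\E|\widehat\sigma^2-1|=O(q_N/\sqrt N+1/q_N)$.
\end{Lem}

\begin{proof}
We have $T_t-\bar T=Z_t-\bar Z+N^{-1/2}b_t\delta'$, where $b_t\in\mathbb R$ and $\delta'\in\cH$ are deterministic and bounded. By \eqref{eq:wu}, replacing $T_t-\bar T$ by $Z_t$ changes each sample autocovariance by $O(1/N)$ in $L^1$.

For $Q_t=\ip{Z_{t-\tau}}{Z_t}$ with $\tau\ge0$, H\"older's inequality gives $\|Q_j-Q_j^*\|_2\le B(\omega_j+\omega_{j-\tau})$, where $\omega_i=0$ for $i<0$. By \eqref{eq:wu} again, each sample autocovariance is within $O(N^{-1/2})$ of $\E\ip{Z_0}{Z_\tau}$ in $L^1$. Finally, the bias due to the weights is $O(1/q_N)$ by \eqref{eq:cov}.
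\end{proof}

\section{Proof of Theorem \ref{thm:loc}}\label{app:loc}

The idea is that, on slowly varying coefficients, multiplication by $x$ is close to multiplication of the $(\ell,m)$ coefficient by $p_{\ell m}$. We pass from $x$ to $\chi(x)$ by Fourier inversion, as is customary in semiclassical analysis. For $\xi\in\mathbb R^3$ define
\[
\Phi_\xi:=\sum_{\ell}\sum_{m=1}^\ell e^{i\xi\cdot p_{\ell m}}E_{\ell m}.
\]
For $m\ge1$ the classical recurrences \cite[Chapter 5]{VMK} read, with our signs,
\begin{align}
x_3E_{\ell m}&=\sqrt{\tfrac{(\ell+1)^2-m^2}{(2\ell+1)(2\ell+3)}}\,E_{\ell+1,m}+\sqrt{\tfrac{\ell^2-m^2}{4\ell^2-1}}\,E_{\ell-1,m},\label{eq:rec3}\\
(x_1\pm ix_2)E_{\ell m}&=\pm\sqrt{\tfrac{(\ell\pm m+1)(\ell\pm m+2)}{(2\ell+1)(2\ell+3)}}\,E_{\ell+1,m\pm1}\mp\sqrt{\tfrac{(\ell\mp m)(\ell\mp m-1)}{4\ell^2-1}}\,E_{\ell-1,m\pm1}.\label{eq:rec12}
\end{align}
Let $u=m/(\ell+1/2)$. Up to $O(1/\ell)$, the radicands equal $(1-u^2)/4$ in \eqref{eq:rec3}, and $(1\pm u)^2/4$ and $(1\mp u)^2/4$ in \eqref{eq:rec12}. Up to $O(\ell^{-1/2})$, the two coefficients therefore add up to $\sqrt{1-u^2}$ in \eqref{eq:rec3}, and to $u$ in \eqref{eq:rec12} for either sign. So $x_jE_{\ell m}$ is a combination of at most four neighbouring harmonics, with bounded coefficients whose sum is $(p_{\ell m})_j+O(\ell^{-1/2})$. For these neighbours we also have $|p_{\ell'm'}-p_{\ell m}|\le C\ell^{-1/2}$.

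If $\lo<\ell<\hi$ and $2\le m\le\ell-2$, all the neighbours occur in $\Phi_\xi$, and thus
\[
\big|\ip{x_j\Phi_\xi}{E_{\ell m}}-(p_{\ell m})_je^{i\xi\cdot p_{\ell m}}\big|\le C(1+|\xi|)\ell^{-1/2}.
\]
The left-hand side is the modulus of the $(\ell,m)$ coefficient of $x_j\Phi_\xi+i\partial_{\xi_j}\Phi_\xi$. This function has only $O(L)$ other non-zero coefficients, and they are bounded. Summing the squares,
\[
\|x_j\Phi_\xi+i\partial_{\xi_j}\Phi_\xi\|\le C(1+|\xi|)\sqrt L .
\]
Integrating the derivative of $s\mapsto e^{i(1-s)\xi\cdot x}\Phi_{s\xi}$ over $[0,1]$, we obtain
\[
\|e^{i\xi\cdot x}\Phi_0-\Phi_\xi\|\le C(1+|\xi|)^2\sqrt L .
\]
Now extend $\chi$ to a function in $C_c^\infty(\mathbb R^3)$ and integrate against its Fourier transform. This gives
\[
\Big\|\chi\Phi_0-\sum_\ell\sum_{m\ge1}\chi(p_{\ell m})E_{\ell m}\Big\|\le C_\chi\sqrt L .
\]
The bound \eqref{eq:loc} follows, because the terms with $m=0$ contribute $O(\sqrt w)$ and
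\begin{equation}\label{eq:real}
Y_{\ell m}+Y_{\ell,-m}=2\operatorname{Re}\big(e^{-i\pi/4}E_{\ell m}\big),\qquad m\ge1 .
\end{equation}

Taking the inner product with $\Psi$ yields $\int\chi\Psi^2=\sum_{\ell,m}\chi(p_{\ell m})+O(\sqrt{LD})$. The numbers $m/(\ell+1/2)$ are the midpoints of $2\ell+1$ equal subintervals of $[-1,1]$, and $u\mapsto\chi(|u|,0,\sqrt{1-u^2})$ has bounded variation. Substituting $u=\sin\theta$, we get $\sum_m\chi(p_{\ell m})=(2\ell+1)\int\chi\,d\nu+O(1)$. The second claim follows, since $D\ge Lw$. For the last claim, apply \eqref{eq:loc} with $\chi=1$ on $U$ and $\chi=0$ on $\cM$. \qed

\section{Proof of Theorem \ref{thm:four}}

Let $R_\alpha$ be the rotation by $\alpha$ about $y=(0,1,0)$; it slides the Greenwich meridian along its great circle. Fix a covering $SU(2)\to SO(3)$ that sends $\operatorname{diag}(e^{-i\alpha/2},e^{i\alpha/2})$ to $R_\alpha$, and identify $\cH_\ell$ with the symmetric tensors in $(\mathbb C^2)^{\otimes2\ell}$. The standard orthonormal basis $\{e_{\ell k}:|k|\le\ell\}$ satisfies
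\begin{equation}\label{eq:basis}
R_\alpha e_{\ell k}=e^{-ik\alpha}e_{\ell k},\qquad
\ip{\zeta^{\otimes2\ell}}{e_{\ell k}}=\binom{2\ell}{\ell+k}^{1/2}\zeta_1^{\ell+k}\zeta_2^{\ell-k}\quad(\zeta\in\mathbb C^2).
\end{equation}
Write $\psi_\ell=\sqrt{2\ell+1}\sum_k\gamma_{\ell k}e_{\ell k}$, so that $\sum_k|\gamma_{\ell k}|^2=1$. Then $F_v=\sum_kF_{v,k}$, where
\begin{equation}\label{eq:Fk}
F_{v,k}(g):=\sum_{\ell\ge|k|}\gamma_{\ell k}\sqrt{2\ell+1}\,\ip{ge_{\ell k}}{v_\ell}=\frac1{2\pi}\int_0^{2\pi}e^{ik\alpha}F_v(gR_\alpha)\,d\alpha .
\end{equation}

\subsection{Near invariance along the meridian}

\begin{Lem}\label{lem:spin}
For all $\ell\ge0$ and $K\ge1$, we have $\sum_{|k|\ge K}|\gamma_{\ell k}|^2\le C/K$.
\end{Lem}

\begin{proof}
We may assume $K\le\ell$. The operator $J=x_3\partial_1-x_1\partial_3$ satisfies $Je_{\ell k}=ike_{\ell k}$. By the ladder relations, for $1\le m\le\ell$,
\[
JE_{\ell m}=\tfrac12\big(b_{m-1}E_{\ell,m-1}-b_mE_{\ell,m+1}\big),\qquad b_m:=\sqrt{(\ell-m)(\ell+m+1)} .
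\]
Let $f_m=\min\{1,Km/\ell,K(\ell-m)/\ell\}$ for $0\le m\le\ell$, and $f_m=0$ otherwise. Put $\varphi=\sum_{m=1}^\ell E_{\ell m}$ and $\tilde\varphi=\sum_mf_mE_{\ell m}$. Then $\|\varphi-\tilde\varphi\|^2\le C\ell/K$.

For $0\le m\le\ell$, the coefficient of $E_{\ell m}$ in $2J\tilde\varphi$ is
\[
b_m(f_{m+1}-f_{m-1})+(b_m-b_{m-1})f_{m-1}.
\]
The first term is $O(K)$, and it vanishes for all but $O(\ell/K)$ values of $m$. For the second, note that $b_{m-1}^2-b_m^2=2m$ and $b_{m-1}^2\ge\ell(\ell-m+1)$. Therefore
\[
(b_m-b_{m-1})^2f_{m-1}^2\le\frac{4\ell}{\ell-m+1}\,f_{m-1}\le4K .
\]
It follows that $\|J\tilde\varphi\|^2\le C\ell K$. If $\Pi$ denotes the projection on the span of $\{e_{\ell k}:|k|\ge K\}$, then
\[
\|\Pi\varphi\|\le\|\varphi-\tilde\varphi\|+K^{-1}\|J\tilde\varphi\|\le C\sqrt{\ell/K}.
\]
Since $\Pi$ commutes with complex conjugation, \eqref{eq:real} gives $\|\Pi\psi_\ell\|\le1+2\|\Pi\varphi\|\le C\sqrt{\ell/K}$.
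\end{proof}

\subsection{The upper bound}

Sogge's estimate \cite{Sogge} states that
\begin{equation}\label{eq:sogge}
\|u\|_{L^6(\Sp)}\le C(n+1)^{1/6}\|u\|,\qquad u\in\cH_n .
\end{equation}
We need a version for harmonics of spin $k$, with a moderate loss in $k$.

\begin{Lem}\label{lem:six}
Let $v\in\cH_\ell$ be a unit vector and let $F(g)=\sqrt{2\ell+1}\,\ip{ge_{\ell k}}{v}$. Then
\[
\|F\|_6\le C(\ell+1)^{1/6}(1+|k|)^{1/4}.
\]
\end{Lem}

\begin{proof}
Let $K=1+|k|$ and $\lambda_n=n(n+1)$. Since $\|F\|_2=1$ and $\|F\|_\infty\le\sqrt{2\ell+1}$, we have $\|F\|_6\le(2\ell+1)^{1/3}$. This suffices if $K\ge\ell^{2/3}$, so assume $K<\ell^{2/3}$.

Give $SO(3)$ the bi-invariant metric for which $\|\nabla F\|_2^2=\lambda_\ell$. The functions $|F|$ and $\mathcal E:=|F|^2+\ell^{-2}|\nabla F|^2$ are invariant under $g\mapsto gR_\alpha$. We regard them as functions of $gy\in\Sp$, so that $\int_{\Sp}\mathcal E\le C$.

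Let $(\vartheta,\alpha)$ be polar coordinates about $y$. For $x\ne-y$, let $Q_x$ be the rotation that moves $y$ to $x$ along the shortest geodesic; it depends smoothly on $x$. Fix $g_0\in SO(3)$ and set $f(x)=F(g_0Q_x)$. Then $f$ is a linear combination of the functions $e^{-i(j-k)\alpha}d^\ell_{jk}(\vartheta)$. Wigner's functions $d=d_{jk}^\ell$ satisfy \cite[Chapter 4]{VMK}
\[
d''+\cot\vartheta\,d'+\Big(\lambda_\ell-\frac{j^2+k^2-2jk\cos\vartheta}{\sin^2\vartheta}\Big)d=0 .
\]
Writing the numerator as $(j-k)^2+2jk(1-\cos\vartheta)$, we find
\[
(\Delta_{\Sp}+\lambda_\ell)f=\frac{2k}{1+\cos\vartheta}(k+i\partial_\alpha)f .
\]
For $\vartheta\le1$ the right-hand side has modulus at most $2K^2|f|+2K\vartheta|\nabla f|$. In the same range, $|f|^2+\ell^{-2}|\nabla f|^2\le C\mathcal E(g_0x)$.

Let $r=\frac12K^{-1/2}$, and let $M$ be the integral of $\mathcal E$ over the cap of radius $2r$ about $g_0y$. Take a cutoff $\chi$ equal to $1$ for $\vartheta\le r$ and to $0$ for $\vartheta\ge2r$, with $|\nabla\chi|\le C/r$ and $|\Delta_{\Sp}\chi|\le C/r^2$. Then $u=\chi f$ satisfies $\|u\|^2\le CM$ and
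\[
\|(\Delta_{\Sp}+\lambda_\ell)u\|\le C\big(K^2+r^{-2}+\ell Kr+\ell/r\big)\sqrt M\le C\ell\sqrt{KM}.
\]
As $|\lambda_n-\lambda_\ell|\ge\ell|n-\ell|$, this implies $\sum_{n\ge0}(1+(n-\ell)^2/K)\|u_n\|^2\le CM$. By \eqref{eq:sogge} and the Cauchy--Schwarz inequality,
\[
\|u\|_6^2\le CM\sum_{n\ge0}\frac{(n+1)^{1/3}}{1+(n-\ell)^2/K}\le CM\ell^{1/3}K^{1/2}.
\]
The integral of $|F|^6$ over the cap of radius $r$ about $g_0y$ is thus at most $C\ell K^{3/2}M^3\le C\ell K^{3/2}M$. Cover $\Sp$ by such caps, so that the doubled caps have bounded overlap. Summing, we get $\|F\|_6^6\le C\ell K^{3/2}$.
\end{proof}

Now let $v\in\cH$ and put $n_k^2:=\|F_{v,k}\|_2^2=\sum_\ell|\gamma_{\ell k}|^2\|v_\ell\|^2$. Lemma \ref{lem:six} and the Cauchy--Schwarz inequality in $\ell$ give $\|F_{v,k}\|_6\le CL^{1/6}w^{1/2}(1+|k|)^{1/4}n_k$. Hence
\[
\|F_{v,k}\|_4\le\|F_{v,k}\|_2^{1/4}\|F_{v,k}\|_6^{3/4}\le C\Theta^{1/4}(1+|k|)^{3/16}n_k .
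\]
For $K=1,2,4,\dots$ let $I_K=\{k:K\le1+|k|<2K\}$. This set has at most $2K$ elements, and $\sum_{k\in I_K}n_k^2\le C\|v\|^2/K$ by Lemma \ref{lem:spin}. Bounding two of the four factors by their supremum in $\alpha$, we have
\[
\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{k\in I_K}F_{v,k}(gR_\alpha)\Big|^4d\alpha\le2K\Big(\sum_{k\in I_K}|F_{v,k}(g)|^2\Big)^2 .
\]
Integrating over $g$ and using Minkowski's inequality,
\[
\Big\|\sum_{k\in I_K}F_{v,k}\Big\|_4\le(2K)^{1/4}\Big(\sum_{k\in I_K}\|F_{v,k}\|_4^2\Big)^{1/2}\le C\Theta^{1/4}K^{\frac14+\frac3{16}-\frac12}\|v\| .
\]
The exponent is $-1/16$, so we may sum over $K$ to obtain $\|F_v\|_4^4\le C\Theta\|v\|^4$. If $V$ is an isotropic element of $\cH$, then $\E\ip V\Psi^4=\E\|F_V\|_4^4$. The upper bound follows.

\subsection{The lower bound}

\begin{Lem}\label{lem:knapp}
There is an absolute $c_1\in(0,1]$ such that, for every window, some real $v\in\cH$ satisfies
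\[
\|v_\ell\|^2\le\frac{2\ell+1}D\quad\text{for all }\ell,\qquad \Haar\big\{|F_v|>c_1\sqrt\Theta\big\}\ge\frac{c_1}\Theta .
\]
\end{Lem}

Since $\|v\|\le1$, a uniformly rotated copy of $v/\|v\|$ then proves the converse part of Theorem \ref{thm:four}.

\begin{proof}
The case $\hi=0$ is trivial, so let $\hi\ge1$. By Lemma \ref{lem:spin} there is an absolute $K_0$ with $\sum_{|k|\le K_0}|\gamma_{\ell k}|^2\ge1/2$ for all $\ell$. By the pigeonhole principle, there are a single $k$ with $|k|\le K_0$ and a set $S$ of at least $cw$ multipoles in the window, such that $\ell\ge\hi/2$ and $|\gamma_{\ell k}|\ge c$ for all $\ell\in S$.

Let $\eps$ be a small absolute constant, to be fixed below, and let $\beta_0=\eps\sqrt{w/L}$. For $\ell\in S$ define
\[
u_\ell:=\frac1{2\beta_0}\int_{-\beta_0}^{\beta_0}\zeta(\beta)^{\otimes2\ell}d\beta,\qquad \zeta(\beta):=\frac{(e^{i\beta/2},e^{-i\beta/2})}{\sqrt2}.
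\]
The inner product of the integrands at $\beta$ and $\beta'$ is $\cos^{2\ell}\frac{\beta-\beta'}2\le e^{-\ell(\beta-\beta')^2/4}$. Therefore
\begin{equation}\label{eq:unorm}
0<\|u_\ell\|^2\le\frac C{\beta_0\sqrt L}=\frac C{\eps\sqrt w}.
\end{equation}

Consider the rotations $g$ whose inverse is represented by
\begin{equation}\label{eq:box}
\begin{pmatrix}a&b\\-\bar b&a\end{pmatrix},\qquad a=\sqrt{1-|b|^2},\quad b=b_1+ib_2,\quad|b_1|\le\frac\eps{\sqrt{Lw}},\quad|b_2|\le\frac\eps w .
\end{equation}
Let $\zeta'$ be the image of $\zeta(\beta)$ under this matrix, and let $\tau=2\arcsin b_2$. For $|\beta|\le\beta_0$,
\begin{align*}
2\zeta_1'\zeta_2'&=1-2|b|^2+2ia(b_2\cos\beta-b_1\sin\beta)\\
&=e^{i\tau}+O\big(b_1^2+|b_2|\beta_0^2+|b_1|\beta_0\big)=e^{i\tau}+O(\eps/L).
\end{align*}
Since $|\ell-\hi|\,|\tau|\le C\eps$, it follows that $(2\zeta_1'\zeta_2')^\ell=e^{i\hi\tau}(1+O(\eps))$. Also $(\zeta_1'/\zeta_2')^k=1+O(\eps)$. By \eqref{eq:basis},
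\[
\ip{ge_{\ell k}}{u_\ell}=\overline{\ip{g^{-1}u_\ell}{e_{\ell k}}}=2^{-\ell}\binom{2\ell}{\ell+k}^{1/2}e^{-i\hi\tau}\big(1+O(\eps)\big).
\]
We fix $\eps$ so that the last error has modulus at most $1/2$. By Stirling's formula, $2^{-\ell}\binom{2\ell}{\ell+k}^{1/2}\ge cL^{-1/4}$. Now set
\[
v:=\sum_{\ell\in S}\sqrt{\frac{2\ell+1}D}\,\frac{\gamma_{\ell k}}{|\gamma_{\ell k}|}\,\frac{u_\ell}{\|u_\ell\|}.
\]
The terms in \eqref{eq:Fk} then have a common phase, up to the errors above. By \eqref{eq:unorm},
\[
|F_{v,k}(g)|\ge c\,w\cdot\frac L{\sqrt D}\cdot L^{-1/4}\cdot w^{1/4}\ge2c_0\sqrt\Theta
\]
for an absolute $c_0>0$. The same bound holds at every $gR_\alpha$.

If $(a,b)$ is the first row of a Haar matrix in $SU(2)$, then $b\bar a/|a|$ is uniform on the unit disc. So the rotations $gR_\alpha$, with $g$ as in \eqref{eq:box}, form a set of measure $4\eps^2/(\pi\Theta)$. Applying Jensen's inequality to \eqref{eq:Fk},
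\[
\int\big(|F_v|-c_0\sqrt\Theta\big)_+dg\ge\int\big(|F_{v,k}|-c_0\sqrt\Theta\big)_+dg\ge\frac c{\sqrt\Theta}.
\]
As $\|F_v\|_2\le1$, the Cauchy--Schwarz inequality yields $\Haar\{|F_v|>c_0\sqrt\Theta\}\ge c/\Theta$. Finally $|F_v|\le|F_{\operatorname{Re}v}|+|F_{\operatorname{Im}v}|$, so one of $\operatorname{Re}v$ and $\operatorname{Im}v$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:H0}}

\subsection{Martingale approximation and weak convergence}

Let $X_t=\ip{Z_t}\Psi$ and $S_n=\sum_{t=1}^nX_t$. By \eqref{eq:schur} and polarization, $\E X_0X_\tau=\E\ip{Z_0}{Z_\tau}$, so $X$ has long-run variance $1$. The field $Z_j-Z_j^*$ is isotropic. Hence \eqref{eq:schur} and Theorem \ref{thm:four} give
\[
\|X_j-X_j^*\|_2\le\omega_j,\qquad\|X_j-X_j^*\|_4\le C\Theta^{1/4}\omega_j .
\]
Following \cite{Gordin}, define
\[
\xi_t=\sum_{j\ge0}\mathcal P_tX_{t+j},\qquad U_t=\sum_{j\ge1}\E[X_{t+j}|\cF_t],\qquad M_n=\sum_{t=1}^n\xi_t .
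\]
Then $M$ is a martingale and $S_n=M_n+U_0-U_n$. By \eqref{eq:wu} and the value of the long-run variance,
\begin{equation}\label{eq:mom}
\E\xi_t^2=1,\qquad\E U_t^2\le C,\qquad\E\xi_t^4+\E U_t^4\le C\Theta .
\end{equation}
Conditional expectations are contractions, so $\|\xi_i-\xi_i^*\|_4\le C\Theta^{1/4}\sum_{j\ge i}\omega_j$. Thus $\sum_i\|\xi_i^2-(\xi_i^*)^2\|_2\le C\Theta^{1/2}$, and \eqref{eq:wu} gives
\begin{equation}\label{eq:qv}
\E\Big(\sum_{t=1}^n\xi_t^2-n\Big)^2\le Cn\Theta .
\end{equation}

Suppose that $\Theta=o(N)$. By \eqref{eq:mom}, $N^{-1/2}\max_{0\le t\le N}(|\xi_t|+|U_t|)\to0$ in $L^4$. By \eqref{eq:qv}, $N^{-1}\sum_{t\le Ns}\xi_t^2\to s$ in probability for every $s$. Under these two conditions, the martingale invariance principle \cite[Theorem 3.2]{McLeish} shows that $N^{-1/2}M_{[Ns]}$, and hence $N^{-1/2}S_{[Ns]}$, converges weakly to Brownian motion. Since
\[
A_N(s)=\frac1{\widehat\sigma\sqrt N}\Big(S_{[Ns]}-\frac{[Ns]}NS_N\Big),
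\]
part (I) follows from Lemma \ref{lem:sigma}.

\subsection{The upper bound on the Type I error}

By Lemma \ref{lem:sigma}, it suffices to bound $\Prob(\max_{n\le N}|S_n|>z\sqrt N/3)$. Doob's inequality and \eqref{eq:mom} give $\E\max_nS_n^2\le CN$, which yields the bound $Cz^{-2}$.

For the other bound, let $\Sigma_n=\sum_{t=1}^n(\xi_t^2+\E[\xi_t^2|\cF_{t-1}])$. The variables $\xi_t^2-\E[\xi_t^2|\cF_{t-1}]$ are orthogonal, so \eqref{eq:mom} and \eqref{eq:qv} imply $\E(\Sigma_N-2N)^2\le CN\Theta$. Let $\tau$ be the first $n\le N$ with $\Sigma_n>3N$, and let $\tau=N+1$ if there is none.

For every real $\lambda$, the process $\exp(\lambda M_n-\lambda^2\Sigma_n/2)$ is a supermartingale \cite[Lemma B.1]{BT}. Consequently
\[
\Prob\Big(\max_{n<\tau}|M_n|>u\sqrt N\Big)\le2e^{-u^2/6},\qquad u>0 .
\]
The quadratic variation of $M$ between $\tau\wedge N$ and $N$ is at most $(\Sigma_N-3N)_+$. By Burkholder's inequality, $\E\max_{n\le N}|M_n-M_{n\wedge\tau}|^4\le CN\Theta$. The fourth moments of $\max_t|\xi_t|$ and $\max_t|U_t|$ are also $O(N\Theta)$. Taking $u=z/6$ and applying Markov's inequality to these remaining terms, we obtain the bound $2e^{-cz^2}+C\Theta/(Nz^4)$.

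\subsection{The lower bound on the Type I error}

Let $v$ be as in Lemma \ref{lem:knapp}, and put $u=3z\sqrt N$ and $n=c_1^2\Theta/u^2$. Let $g_1,g_2,\dots$ be independent Haar rotations. We build an isotropic field $V$ in two cases.

If $n\ge1$, let $V=[n]^{-1/2}\sum_{j=1}^{[n]}\eps_jg_jv$, with independent uniform signs $\eps_j$. L\'evy's inequality for symmetric summands gives
\[
\Prob(|\ip V\Psi|>u)\ge\tfrac12\Prob\Big(\max_{j\le[n]}|\ip{g_jv}\Psi|>c_1\sqrt\Theta\Big)\ge\tfrac12\big(1-e^{-c_1[n]/\Theta}\big)\ge\frac c{u^2}.
\]
If $n<1$, let $V=\Lambda g_1v$. Here $\Lambda$ is independent of $g_1$, takes each of the values $\pm n^{-1/2}$ with probability $n^2/2$, and is zero otherwise. Then
\[
\Prob(|\ip V\Psi|>u)\ge\frac{c_1n^2}\Theta=\frac{c\,\Theta}{u^4}.
\]

In both cases $V$ is centered, $\E\|V_\ell\|^2\le(2\ell+1)/D$ and $\E\|V\|^4\le3$. Add to $V$ an independent centered isotropic Gaussian field, chosen so that every coefficient of the sum has variance $1/D$. Let the $Z_t$ be independent copies of this sum. Then $\sigma=1$, and Assumption \ref{ass:dep} holds with $\eta_t=Z_t$ and $B=6$.

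By symmetry of the Gaussian term, $\Prob(|X_1|>u)\ge\frac12\Prob(|\ip V\Psi|>u)$. By independence over time,
\[
\Prob\Big(\max_{1\le t\le N}|X_t|>3z\sqrt N\Big)\ge c\min\Big\{z^{-2},\frac\Theta Nz^{-4}\Big\}.
\]
The supremum of a function's modulus is at least half its largest jump, so
\[
\sup_s|A_N(s)|\ge\frac{\max_t|X_t|-|S_N|/N}{2\widehat\sigma\sqrt N}.
\]
Since $\widehat\sigma\to1$ and $S_N/N\to0$ in probability, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:H1}}

Let $b_N=\ip{\delta_N}\Psi/\sqrt D$. By Riemann integrability of $h$, uniformly in $s$,
\[
\widehat\sigma A_N(s)=\frac1{\sqrt N}\Big(S_{[Ns]}-\frac{[Ns]}NS_N\Big)+b_N\big(H(s)+o(1)\big)
\]
whenever $\widehat\sigma^2>0$. Lemma \ref{lem:sigma} and the proof of Theorem \ref{thm:H0}(I) therefore give $A_N\Longrightarrow W+bH$ along any subsequence on which $b_N\to b$.

If $\delta_N$ is supported in $U$, then $|b_N|\le\|\delta_N\|\sqrt{\nu_\Psi(U)}$, with equality for multiples of $\Psi\mathbf 1_U$. Part (II) follows at once from Theorem \ref{thm:loc}.

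In part (I), Theorem \ref{thm:loc} gives $\nu_\Psi(U)\to\nu(U)$. The possible limits of $b_N$ are thus exactly the numbers with $|b|\le\rho\sqrt{\nu(U)}$. The law of $\sup|W+bH|$ can have an atom only at the bottom of its support \cite{Tsirelson}, and that point is $0$ because $-bH$ lies in the support of $W$. So the rejection probabilities converge along each such subsequence. By Anderson's inequality \cite{Anderson}, $\Prob(\sup|W+bH|>z)$ is non-decreasing in $|b|$, which proves the claim. \qed

\section{Proof of Theorem \ref{thm:frames}}\label{app:frames}

We use Gaussian concentration, Dudley's entropy bound and the Sudakov--Fernique inequality; see \cite[Chapters 3 and 11]{LT}. For $0\le n\le N$ let
\[
V_n=\frac1{\sqrt N}\sum_{t=1}^n(Z_t-\bar Z),\qquad\mathcal A(g,n)=\ip{V_n}{g\Psi}.
\]
By \eqref{eq:cov}, $\E\|\sum_{t=1}^nZ_t\|^2=n+O(1)$. Hence $\E\|V_n-V_{n'}\|^2\le C|n-n'|/N$ and
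\[
\E\mathcal A(g,n)^2=\E\|V_n\|^2=\frac nN\Big(1-\frac nN\Big)+O\Big(\frac1N\Big).
\]
By Lemma \ref{lem:sigma} and concentration, it suffices to prove that $\E\sup|\mathcal A|\sim\sqrt{\log L}$.

\paragraph{Upper bound.} Summing Lemma \ref{lem:spin} over dyadic ranges of $k$ gives
\[
\frac{\|R_\alpha\psi_\ell-\psi_\ell\|^2}{2\ell+1}\le\sum_k|\gamma_{\ell k}|^2\min\{k^2\alpha^2,4\}\le C|\alpha| .
\]
On the other hand, any rotation by an angle $\vartheta$ moves a unit vector of $\cH_\ell$ by at most $\ell\vartheta$. Given $0<\eps\le1$, choose $O(L^2\eps^{-2})$ rotations $g_i$ such that the points $g_iy$ form an $\eps/L$-net of $\Sp$. Every $g$ can be written as $g_iQR_\alpha$, with $Q$ a rotation by at most $\eps/L$.

Now discretize $\alpha$ and $n/N$ at scale $\eps^2$. By \eqref{eq:schur}, the index set is covered by $CL^2\eps^{-6}$ balls of radius $C\eps$ in the canonical metric of $\mathcal A$. The usual bound for a finite Gaussian maximum, together with Dudley's bound for the increments, yields
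\[
\E\sup|\mathcal A|\le\big(\tfrac12+o(1)\big)\sqrt{2\log(CL^2\eps^{-6})}+C\int_0^{\eps}\sqrt{\log(CL^2u^{-6})}\,du .
\]
For $\eps=1/\log L$, the right-hand side is $(1+o(1))\sqrt{\log L}$.

\paragraph{Lower bound.} Take $n=[N/2]$. By \eqref{eq:schur}, the correlation between $\mathcal A(g,n)$ and $\mathcal A(g',n)$ is $r(g^{-1}g')$, where
\[
r(g)=\sum_\ell\pi_\ell\frac{\ip{g\psi_\ell}{\psi_\ell}}{2\ell+1}
\]
for some probability weights $\pi_\ell$. Fix $\eps\in(0,1)$, and expand the first $\psi_\ell$ in the basis $e_{\ell k}$. By Lemma \ref{lem:spin}, for a suitable $K=K(\eps)$ the terms with $|k|\ge K$ contribute at most $\eps/2$ to $|r(g)|$. By Lemma \ref{lem:six}, the sum of the others has $L^6$ norm at most $C_\eps\lo^{-1/3}$. Therefore $\Haar\{|r|>\eps\}\le C_\eps\lo^{-2}$.

Choose a maximal family $g_1,\dots,g_M$ with $|r(g_i^{-1}g_j)|\le\eps$ for $i\ne j$. The sets $g_i\{|r|>\eps\}$ cover $SO(3)$, so $M\ge\lo^2/C_\eps$. Comparison with independent Gaussian variables gives
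\[
\E\max_i\mathcal A(g_i,n)\ge\big(\tfrac12+o(1)\big)\sqrt{2(1-\eps)\log M}\ge\big(\sqrt{1-\eps}+o(1)\big)\sqrt{\log L}.
\]
Letting $\eps\to0$ concludes the proof. \qed

\end{document}
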